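# Factored Linear Programs Beyond Induced Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning in a factored Markov decision process (MDP) with a linear value function leads to linear programs (LPs) with one constraint per state. Guestrin, Koller, Parr, and Venkataraman (2003) replaced these constraints by an equivalent system whose size is exponential in the induced width of a cost network. We obtain the same exact equivalence under a much weaker structural condition. Our parameter, the *shattering width* $\kappa$, counts the terms that can be switched independently on both sides of a split of the variables. For $m$ rules over $n$ variables with at most $D$ values each, a decomposition of width $\kappa$ yields an LP of size $O(nD)\,2^{O(\kappa\log n\log^2 m)}$, in time polynomial in this bound and the input length. Shattering width is at most the induced width plus one, and at most the MIM-width of the incidence graph. It can be constant when both of these, and the widths derived from $\beta$-acyclicity, are $\Omega(\sqrt n)$. For mutually consistent rules with separate weights, we also prove a lower bound of $2^{\kappa}$ for all LPs obtained by dynamic programming over a tree of variables.

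## 1. Introduction

A *factored MDP* describes its states by a collection of variables and its dynamics by local models. Its value function is commonly approximated by a weighted sum of basis functions. Two standard ways to choose the weights, approximate linear programming and max-norm projection, both require an LP with few unknowns and exponentially many constraints.

Guestrin et al. (2003, Theorem 4.4) showed how to represent these constraints exactly, by simulating variable elimination inside the LP. The resulting *factored LP* has size exponential in the induced width of the cost network. They also gave a version for context-specific *rules*, whose size is the number of rules generated during elimination, and they named problems of large induced width as a direction for further work.

Work on satisfiability and polynomial optimization has since found wider classes that admit small LPs. These include rule sets of bounded incidence treewidth or MIM-width, and $\beta$-acyclic rule sets and their generalizations (see Section 7). Roughly speaking, such conditions limit the number of patterns that *one* side of a split can produce on a designated set of rules.

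We show that it is enough to exclude large sets of rules on which *both* sides can produce every pattern. Each side may still produce exponentially many patterns. To decouple a rule across a split, it suffices to know its status on one side, and we allow the choice of side to depend on the state. A halving argument, adapted from Alon, Hanneke, Holzman, and Moran (2021), shows that a short list of such choices covers all states.

Our main result, Theorem 4.3, turns these lists into an exact LP. It applies to tables, rules and count functions, with weights of either sign. The recursion may stop at any set of variables and call an existing construction there, so the factored LP and its successors are the cases in which no split is made. If the recursion is carried down to single variables, polylogarithmic shattering width gives quasi-polynomial size. We do not obtain polynomial size for constant shattering width. The decomposition is part of our input, as the elimination order is for the factored LP.

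Section 2 describes the constraints, and Section 3 defines shattering width. Section 4 presents the construction. Section 5 gives the lower bound, and Section 6 gives an exponential separation from earlier methods. We discuss related work in Section 7. Proofs are collected in Appendix A.

## 2. Constraints in Factored MDPs

The state variables are $\mathbf X=\{X_1,\dots,X_n\}$, where $n\ge2$, and each has between $2$ and $D$ values. We write $\mathrm{Dom}(\mathbf U)$ for the set of assignments to $\mathbf U\subseteq\mathbf X$. Logarithms are to base 2.

### 2.1 The Basic Constraint

The constraint to be represented is

$$\phi\ \ge\ \max_{\mathbf x}F^{\mathbf w}(\mathbf x),\tag{1}$$

where $F^{\mathbf w}(\mathbf x)$ is affine in the weight vector $\mathbf w$.

Approximate linear programming imposes (1) once for each action $a$, with $\phi=0$ and

$$F^{\mathbf w}=R^a+\sum_i w_i(\gamma P_ah_i-h_i).\tag{2}$$

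Here $R^a$ is the reward, $\gamma$ is the discount factor, and $P_ah_i$ is the expected next value of the basis function $h_i$. Max-norm projection imposes (1) twice, with opposite signs. Value determination for a decision-list policy imposes it twice per branch, giving the value $-\infty$ to states outside the branch.

A system of linear constraints in $\phi$, $\mathbf w$ and auxiliary variables *represents* (1) if a pair $(\phi,\mathbf w)$ extends to a solution exactly when it satisfies (1). The *size* of the system is its number of constraints.

### 2.2 Terms

We use one formalism for several kinds of structure.

**Definition 2.1** *A* term $j$ *consists of a finite commutative monoid $(Q_j,\circ)$, maps $\mu_{ji}:\mathrm{Dom}(X_i)\to Q_j$, and a* payoff $f_j$ *that assigns to each element of $Q_j$ either an affine function of $\mathbf w$ or $-\infty$. The* summary $s_j(\mathbf u)$ *of an assignment $\mathbf u$ to $\mathbf U$ is the product of the elements $\mu_{ji}(u_i)$ over $X_i\in\mathbf U$.* □

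We assume that

$$F^{\mathbf w}(\mathbf x)=\sum_{j=1}^m f_j(s_j(\mathbf x)),$$

with all maps given by tables and all coefficients rational. Let $q\ge2$ bound the sizes of the monoids, and put $M=mq^4$.

A *rule* pays a given amount when the state agrees with a *context*, which is an assignment to the rule's *scope*. It is a term over $\{0,1\}$ under multiplication: $\mu_{ji}(x_i)=0$ exactly when $x_i$ contradicts the context. A table is a sum of rules, one per entry. Thus every input of the factored LP has the above form with $q=2$. Functions of a count or of a parity of variables are also terms, under modular addition.

**Example 2.2** *In the* group repair problem*, each of $n$ machines is either working or failed. An action repairs one machine $v$, which then works at the next step. Every other working machine fails independently with probability $p$, and the remaining machines stay failed. We are given groups of machines, and a group $G$ earns a reward when all its members work. Let $h_G$ be the indicator of this event, and take these indicators and the constant function as the basis. Then*

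$$P_vh_G=(1-p)^{|G\setminus\{v\}|}\,h_{G\setminus\{v\}},$$

*so (2) is a constant plus a sum of rules with scopes $G$ and $G\setminus\{v\}$.* □

## 3. Shattering Width

### 3.1 Splits and Split Trees

A *split* is a pair $(\mathbf A,\mathbf B)$ of disjoint sets of variables. At an assignment $(\mathbf a,\mathbf b)$ to $\mathbf A\cup\mathbf B$, the *cell* of term $j$ is the pair $(s_j(\mathbf a),s_j(\mathbf b))$.

**Definition 3.1** *A* switch *is a term together with two of its cells that differ in both coordinates. A set of switches is* shattered *by $\mathcal Y\subseteq\mathrm{Dom}(\mathbf A\cup\mathbf B)$ if every choice of one cell from each switch is realized by a member of $\mathcal Y$. The* dimension $d(\mathbf A,\mathbf B)$ *is the largest size of a set of switches shattered by $\mathrm{Dom}(\mathbf A\cup\mathbf B)$.* □

The empty set is shattered exactly when $\mathcal Y$ is nonempty. The dimension does not depend on the payoffs.

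**Definition 3.2** *A* split tree *is a rooted binary tree of nonempty subsets of $\mathbf X$, with root $\mathbf X$, in which the two children of each internal node partition it. Its leaves are called* blocks*. Its* width *is the largest dimension of a pair of siblings, or $0$ if there are none. It is* balanced *if all blocks are single variables and each child has at most two thirds of its parent's variables. The* shattering width $\kappa^*$ *is the least width of a balanced split tree.* □

A balanced split tree has height at most $\log_{3/2}n\le2\log n$.

### 3.2 Shattering Width of Rules

For rules, the dimension can be bounded from the scopes alone. Within a set of rules, a variable is *private* to a rule if it occurs in that rule's scope and in no other. Let $\nu(\mathbf A,\mathbf B)$ be the largest size of a set of rules in which every rule has a private variable in $\mathbf A$ and another in $\mathbf B$. Rules are *mutually consistent* if some state agrees with all their contexts.

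**Lemma 3.3** *If all terms are rules, then $d(\mathbf A,\mathbf B)\le\nu(\mathbf A,\mathbf B)$. Equality holds for mutually consistent rules.*

**Proof:** See Appendix A.1. □

The *incidence graph* joins each rule to the variables in its scope. A *branch decomposition* places the vertices of this graph at the leaves of a tree of maximum degree three, so that each tree edge defines a cut. Its *MIM-width* is the largest size, over these cuts, of an induced matching in the graph of crossing edges. Graphs of bounded treewidth or clique-width have bounded MIM-width (see Sæther, Telle, & Vatshelle, 2015).

**Proposition 3.4** *For a set of rules, one can compute in polynomial time a balanced split tree of width at most:*

1. *$k+1$, given an elimination order of induced width $k$;*
2. *$k$, given a branch decomposition of the incidence graph of MIM-width $k$;*
3. *$2$, given a placement of the variables at distinct points of the plane such that each scope is cut out by a closed half-plane.*

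**Proof:** See Appendix A.2. □

The third case arises in Example 2.2 when machines have two numerical attributes and groups are defined by linear thresholds on them.

## 4. The Split LP

### 4.1 Covering a Split by Certificates

**Definition 4.1** *A* claim *about term $j$ is an equation of the form $s_j(\mathbf a)=\alpha$ or of the form $s_j(\mathbf b)=\beta$. A* certificate *consists of one claim about each term.* □

On the assignments that satisfy a certificate, each term depends on only one side of the split.

**Lemma 4.2** *For a split of dimension $d$, there is a list of at most $2^{d\log^2M}$ certificates such that every assignment to $\mathbf A\cup\mathbf B$ satisfies at least one of them.*

**Proof:** See Appendix A.3. □

The list is produced by the procedure of Figure 1, started at $\mathrm{Dom}(\mathbf A\cup\mathbf B)$. There, $\sigma(\mathcal Y)$ is the number of sets of switches shattered by $\mathcal Y$, and $\mathcal Y_{j,z}$ consists of the members of $\mathcal Y$ at which term $j$ has cell $z$.

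> **Cover**$(\mathcal Y)$
>
> 1. Call a cell $z$ of term $j$ *heavy* if $\sigma(\mathcal Y_{j,z})>\sigma(\mathcal Y)/2$.
> 2. For each term, choose a claim that is true of all its heavy cells. Output the resulting certificate.
> 3. For each term $j$ and each cell $z$ that is not heavy, call Cover$(\mathcal Y_{j,z})$ if $\mathcal Y_{j,z}$ is nonempty.

Figure 1: Computing the list of certificates for a split.

The exponent $\log^2M$ is nearly optimal, even when $d=1$. Given a graph on $m$ vertices, let $\mathbf a$ range over its cliques and $\mathbf b$ over its independent sets, and let the summaries of term $j$ record membership of vertex $j$. The dimension is at most one, because no two vertices lie in both a clique and an independent set.

For a certificate, collect the vertices whose claim is $s_j(\mathbf a)=1$ or $s_j(\mathbf b)=0$. If a disjoint pair satisfies the certificate, this set contains the clique and avoids the independent set. Some graphs require $2^{(\log m)^{2-o(1)}}$ such separating sets (Balodis, Ben-David, Göös, Jain, & Kothari, 2021).

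### 4.2 The Construction

A certificate $\tau$ divides the payoffs $f=(f_1,\dots,f_m)$ between the two sides. If its claim about term $j$ is $s_j(\mathbf a)=\alpha$, we set

$$f_j^{\tau,\mathbf A}(\xi)=\begin{cases}0&\text{if }\xi=\alpha,\\-\infty&\text{otherwise,}\end{cases}\qquad\qquad f_j^{\tau,\mathbf B}(\xi)=f_j(\alpha\circ\xi).\tag{3}$$

Thus one side enforces the claim and the other collects the payoff. Claims about $\mathbf b$ are treated symmetrically.

At a block $\mathbf U$ we use a *block program*. This is any linear system that represents

$$t\ \ge\ \max_{\mathbf u\in\mathrm{Dom}(\mathbf U)}\ \sum_j y_{j,s_j(\mathbf u)}\tag{4}$$

in the real variables $t$ and $y_{j,\xi}$, where $\xi\in Q_j$. A single variable has a block program of size at most $D$, obtained by listing its values. The factored LP gives a block program for any block. For rules, so does the LP dual of any extended formulation of the convex hull of the vectors $(s_j(\mathbf u))_j$.

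> **SplitLP**$(\mathbf U,f,t)$
>
> **If** $\mathbf U$ is a block:
> - Create an unrestricted variable $\lambda$.
> - Add a copy of the block program with fresh auxiliary variables. Substitute $f_j(\xi)$ for $y_{j,\xi}$, using $\lambda$ wherever $f_j(\xi)=-\infty$.
>
> **Otherwise**, let $\mathbf A$ and $\mathbf B$ be the children of $\mathbf U$. For each certificate $\tau$ in their list:
> - Create unrestricted variables $t'$ and $t''$, and add the constraint $t\ge t'+t''$.
> - Call SplitLP$(\mathbf A,f^{\tau,\mathbf A},t')$ and SplitLP$(\mathbf B,f^{\tau,\mathbf B},t'')$.

Figure 2: The split LP.

**Theorem 4.3** *Suppose we are given a split tree of width $\kappa$ and height $h$, and block programs of sizes $S_1,\dots,S_\ell$ for its blocks. Then* SplitLP$(\mathbf X,f,\phi)$ *represents the constraint (1), and its size is at most*

$$2^{\kappa h\log^2M}\,(S_1+\dots+S_\ell+\ell-1).$$

*It can be constructed deterministically in time polynomial in this bound and the input length. In particular, a balanced split tree of width $\kappa$ gives a representation of size at most*

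$$n(D+1)\,2^{2\kappa\log n\,\log^2M}.\tag{5}$$

**Proof:** See Appendix A.4. □

Taking $h=0$, with variable elimination as the block program, recovers the theorem of Guestrin et al. Taking $h=1$ joins two tractable subsystems, of possibly different kinds, through any number of terms, at the cost of a factor $2^{\kappa\log^2M}$.

### 4.3 Planning

Applying (5) to each constraint of Section 2.1 gives the following.

**Corollary 4.4** *Let $m$, $q$ and $D$ be polynomial in $n$. If the function (2) comes with a balanced split tree of width at most $\kappa$ for every action, then the approximate linear program has an equivalent formulation with $2^{O((\kappa+1)\log^3n)}$ constraints per action. Under the corresponding assumption on their terms, the same bound holds for a max-norm projection and for each branch of decision-list value determination.* □

In the last case, the contexts of the decision list count as rules. The feasible weights are unchanged, so all error bounds for these methods continue to hold.

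## 5. A Lower Bound for Tree-structured Programs

We now show that shattering width determines how well dynamic programming over a tree of variables can do.

**Definition 5.1** *A* tree-structured program *is based on a rooted binary tree, of any shape, whose leaves are the state variables. Each LP variable other than the weights belongs to a node, and $\phi$ belongs to the root. A constraint at a leaf $X_i$ has the form $t\ge g(\mathbf w)$ and is labelled by a value of $X_i$. A constraint at an internal node has the form $t\ge t'+t''+g(\mathbf w)$. Here $g$ is affine, $t$ belongs to the node, and $t'$ and $t''$ belong to its two children.*

*A* derivation *chooses a constraint with left side $\phi$ and then, recursively, a constraint for each auxiliary variable on the right. Its labels form a state. The program is* faithful *if every state has a derivation and the functions $g$ in any derivation of $\mathbf x$ sum to $F^{\mathbf w}(\mathbf x)$.* □

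The table-based factored LP takes this form, with polynomial overhead, once its equalities are substituted and its sums are bracketed in pairs. So does the split LP with single-variable blocks, once the constraints containing $\lambda$ are deleted.

**Theorem 5.2** *Let $F^{\mathbf w}=\sum_jw_j\rho_j$, where the $\rho_j$ are the indicators of mutually consistent contexts. The least size $S^*$ of a faithful tree-structured program satisfies*

$$2^{\kappa^*}\ \le\ S^*\ \le\ n(D+1)\,2^{2\kappa^*\log n\,\log^2M}.$$

**Proof:** See Appendix A.5. □

Hence, when $m$ and $D$ are polynomial in $n$, these programs can have quasi-polynomial size if and only if $\kappa^*$ is polylogarithmic. No bound on the scope sizes, or on the number of occurrences of a variable, is assumed. By Lemma 3.3, mutually consistent contexts maximize $\kappa^*$ for a given family of scopes.

## 6. An Exponential Separation

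Fix $r\ge3$ and take $n=2r^2$ machines $Y_{ij}$ and $Z_{ij}$, for $1\le i,j\le r$. *Row* $i$ is the sequence $Y_{i1},\dots,Y_{ir}$, and *column* $j$ is the sequence $Z_{1j},\dots,Z_{rj}$. There are $O(n)$ groups, of two kinds:

- Two consecutive machines of a row or of a column form a *small* group.
- For all $i$ and $j$, the *large* group $G_{ij}$ consists of $Y_{ij}$, $Z_{ij}$, and all machines outside row $i$ and column $j$.

**Theorem 6.1** *The rules $h_G$ for these groups have shattering width at most $3$. The approximate linear program for their group repair problem has an equivalent formulation of size $2^{O(\log^3n)}$. On the other hand:*

1. *their cost network has induced width $n-1$;*
2. *every branch decomposition of their incidence graph has MIM-width at least $r/8$;*
3. *every machine lies in a family of $r$ groups in which each group has a private machine.*

**Proof:** See Appendix A.6. □

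Item 2 forces large incidence treewidth and clique-width. It also forces $2^{\Omega(r)}$ one-sided patterns across some cut of every branch decomposition, since the variables of an induced matching can be changed independently.

Item 3 excludes the methods based on elimination. Whichever variable is eliminated first, its $r$ groups take all $2^r$ combinations of values. The rule-based LP of Guestrin et al. therefore generates $2^{\Omega(r)}$ rules in its first step. In the subhypergraph formed by these groups, all $r$ are needed to cover that variable's neighborhood, so the $\beta$-hyperorder width (Capelli & Irwin, 2024) is at least $r$.

Finally, a *nest-set* is a nonempty set $N$ such that the sets $G\setminus N$, over the groups $G$ meeting $N$, form a chain (Lanzinger, 2021). By item 3, every nest-set has at least $r-1$ elements. Thus each of these earlier bounds is $2^{\Omega(\sqrt n)}$ on this family.

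## 7. Related Work

### 7.1 Linear Programs for Factored MDPs

Our starting point is Theorem 4.4 of Guestrin et al. (2003), together with its rule-based form, their Corollary 8.14. Robbel, Oliehoek, and Kochenderfer (2016) adapted that construction to count functions. Constraint sampling (de Farias & Van Roy, 2004) and partitioned LPs (Kveton & Hauskrecht, 2008) apply at large induced width, but change the feasible set. Some structural assumption is needed for an exact representation: exponential dependence on treewidth is unavoidable for pairwise networks from a proper minor-closed class (Aboulker, Fiorini, Huynh, Macchia, & Seif, 2019).

### 7.2 Structural Conditions on Rules

The closest earlier results are the dynamic programs of Sæther et al. (2015) for bounded MIM-width and polynomial ps-width, and the projection-width of Del Pia (2025) for separable optimization. They place each constraint on a fixed side of each cut and enumerate the patterns produced by the other side. Our certificates choose the side according to the state. Dynamic programs and decomposable circuits can be converted into LPs (Martin, Rardin, & Campbell, 1990; Capelli, Del Pia, & Di Gregorio, 2023), and the constraints in Figure 2 follow that standard idea.

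Capelli et al. obtain polynomial formulations for logarithmic incidence treewidth and for $\beta$-acyclic hypergraphs. Extensions of $\beta$-acyclicity are studied by Lanzinger (2021), Capelli and Irwin (2024), and Del Pia and Khajavirad (2024). Even $\beta$-acyclic formulas can require exponential size over every fixed variable tree (Capelli, 2017). These classes therefore enter Theorem 4.3 through its block programs, rather than through the bound (5). Point-width (Carbonnel, Romero, & Živný, 2020) unifies MIM-width and $\beta$-acyclicity for nonnegative payoffs, whereas (2) has coefficients of both signs.

### 7.3 Proof Techniques

The potential $\sigma$ and its halving come from the disambiguation theorem of Alon et al. (2021) for partial concept classes, which uses Pajor's (1985) count of shattered sets. Our adaptation counts switches that change both sides of a split, and this forces all heavy cells to share a claim. The argument is also related to the clique versus independent set protocol of Yannakakis (1991). The parameter $\nu$ is similar in spirit to the sim-width of graphs (Kang, Kwon, Strømme, & Telle, 2017).

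The exchange argument in Theorem 5.2 is standard in knowledge compilation; see Capelli (2017) and Amarilli, Capelli, Monet, and Senellart (2020). The latter relate structured circuit size to treewidth for monotone formulas of bounded arity and degree. What is new in Theorem 5.2 is an upper bound that nearly matches this argument without those restrictions.

## 8. Conclusions

The constraints arising in factored MDPs have an exact LP of quasi-polynomial size whenever the shattering width is polylogarithmic. This covers instances on which the earlier width bounds are exponential. For mutually consistent rules with separate weights, shattering width determines the logarithm of the best tree-structured size up to polylogarithmic factors.

We have not determined whether constant shattering width always permits an LP of polynomial size. The example following Lemma 4.2 shows only that the certificate lists cannot always be polynomial in the number of terms. We also give no method for finding a good split tree, beyond the cases in Proposition 3.4 and Section 6.

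## Appendix A. Proofs

### A.1 Proof of Lemma 3.3

Consider a shattered set of $k$ switches. They belong to distinct rules, since two switches of one rule would allow us to choose two different cells for it. Number these rules $1,\dots,k$. Each switch has one cell with first coordinate $1$ and one with first coordinate $0$.

Hence some assignment $\mathbf a$ to $\mathbf A$ agrees with all $k$ contexts. For each $i$, some $\mathbf a'$ agrees with all of them except context $i$. Choose a variable at which $\mathbf a'$ contradicts context $i$. The assignments $\mathbf a$ and $\mathbf a'$ differ there, and both agree with the other $k-1$ contexts. So this variable is private to rule $i$. The same argument applies to $\mathbf B$, and thus $k\le\nu(\mathbf A,\mathbf B)$.

Conversely, let $\mathbf x^*$ agree with all contexts. Take $k=\nu(\mathbf A,\mathbf B)$ rules with private variables $A_i\in\mathbf A$ and $B_i\in\mathbf B$. For $I\subseteq\{1,\dots,k\}$, obtain $\mathbf x^I$ from $\mathbf x^*$ by changing the values of $A_i$ and $B_i$ for all $i\notin I$. At $\mathbf x^I$, rule $i$ has cell $(1,1)$ if $i\in I$ and $(0,0)$ otherwise. This gives $k$ shattered switches. □

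### A.2 Proof of Proposition 3.4

We first show how to balance a decomposition.

**Lemma A.1** *Let all terms be rules, and place the variables at distinct leaves of a tree $T$ of maximum degree three. If $\nu\le k$ for the bipartition of the variables defined by each edge of $T$, then a balanced split tree of width at most $k$ can be computed in polynomial time.*

**Proof:** Let $\mathbf U\subseteq\mathbf X$ with $|\mathbf U|\ge2$. We claim that some edge of $T$ has at most $2|\mathbf U|/3$ members of $\mathbf U$ on each side. Otherwise, direct each edge toward the side with more than that number, and take a sink. The sink is not a leaf, because $1\le2|\mathbf U|/3$. It is not internal either, because its at most three branches would each contain fewer than $|\mathbf U|/3$ members. This proves the claim.

Split $\mathbf U$ along such an edge and recurse, starting from $\mathbf X$. Removing variables from either side of a split cannot increase $\nu$, so Lemma 3.3 bounds every dimension by $k$. □

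*Item 1.* The elimination order gives a tree decomposition with bags of size at most $k+1$, in which every scope lies in a bag. For each variable, attach a new leaf, whose bag contains only that variable, to a bag that contains it. Duplicate bags to make the maximum degree three.

Fix a tree edge and a set of rules counted by $\nu$. Each rule has its scope in a bag on one side. Its private variable on the other side therefore occurs in bags on both sides, and hence in both end bags of the edge. These variables are distinct, so $\nu\le k+1$. Now apply Lemma A.1.

*Item 2.* Fix a tree edge and a set of rules counted by $\nu$. Match each rule to its private variable on the side opposite the rule's own leaf. By privacy, this is an induced matching across the cut. Thus $\nu\le k$, and Lemma A.1 applies.

*Item 3.* Order the points by their first coordinate, breaking ties by the second, and split this order recursively into halves. The two sides of each split are strictly separated by a line. Choose coordinates in which such a line is vertical and no boundary of a half-plane is vertical.

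Among any three rules, two have half-planes lying above their boundaries, or two have half-planes lying below. The difference between these two boundaries is an affine function of the first coordinate. It has opposite strict signs at a point private to one rule and at a point private to the other. If both rules had private variables on both sides of the split, this nonzero affine function would have two zeros. Thus $\nu\le2$, and Lemma 3.3 applies. □

### A.3 Proof of Lemma 4.2

Suppose cells $z$ and $z'$ of term $j$ differ in both coordinates. We first prove that

$$\sigma(\mathcal Y_{j,z})+\sigma(\mathcal Y_{j,z'})\le\sigma(\mathcal Y).\tag{6}$$

Let $\mathcal S$ and $\mathcal S'$ be the families of sets shattered by $\mathcal Y_{j,z}$ and $\mathcal Y_{j,z'}$. No member of either family contains a switch of term $j$, because the cell of $j$ is constant on each of the two sets.

Every member of $\mathcal S\cup\mathcal S'$ is shattered by $\mathcal Y$. So is every member of $\mathcal S\cap\mathcal S'$ after the switch $(j,\{z,z'\})$ is added to it. All these sets are distinct, so

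$$\sigma(\mathcal Y)\ge|\mathcal S\cup\mathcal S'|+|\mathcal S\cap\mathcal S'|=|\mathcal S|+|\mathcal S'|.$$

*The claims in Step 2 exist.* By (6), any two heavy cells of a term share a coordinate. If there is at most one heavy cell, a suitable claim clearly exists. Otherwise, by symmetry, two of them are $(\alpha,\beta)$ and $(\alpha,\beta')$ with $\beta\ne\beta'$. A heavy cell whose first coordinate is not $\alpha$ would need its second coordinate to equal both $\beta$ and $\beta'$. So every heavy cell satisfies the claim $s_j(\mathbf a)=\alpha$.

*The list is short.* Let $L=\lfloor\log\sigma(\mathcal Y)\rfloor$, where $\mathcal Y$ is nonempty. We show by induction that Cover$(\mathcal Y)$ makes at most $M^L$ calls, including itself. It makes at most $mq^2$ direct recursive calls, each on a set $\mathcal Y'$ with $1\le\sigma(\mathcal Y')\le\sigma(\mathcal Y)/2$. If $L=0$, there are none. Otherwise the total is at most $1+mq^2M^{L-1}\le M^L$.

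There are at most $M-1$ switches, so $\sigma(\mathrm{Dom}(\mathbf A\cup\mathbf B))\le\sum_{i\le d}\binom{M-1}{i}\le M^d$. The initial call thus has $L\le d\log M$. Each call outputs one certificate, which gives the stated bound.

*The list covers all assignments.* We use induction on $\sigma(\mathcal Y)$. Suppose a member of $\mathcal Y$ violates the certificate of Step 2. Then its cell $z$ for some term $j$ is not heavy, and it is covered by the call on $\mathcal Y_{j,z}$. □

### A.4 Proof of Theorem 4.3

*Equivalence.* Fix $\mathbf w$, and define

$$V(\mathbf U,f)=\max_{\mathbf u\in\mathrm{Dom}(\mathbf U)}\sum_jf_j(s_j(\mathbf u))\ \in\ \mathbb R\cup\{-\infty\}.$$

We prove by induction on the split tree that, for all payoffs $f$ and all real $t$, the constraints of SplitLP$(\mathbf U,f,t)$ are solvable if and only if $t\ge V(\mathbf U,f)$.

Let $\mathbf U$ be a block. After the substitution in (4), an assignment that meets no infinite payoff keeps its value. The value of every other assignment tends to $-\infty$ with $\lambda$. Since there are finitely many assignments, a suitable $\lambda$ exists exactly when $t\ge V(\mathbf U,f)$.

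Now let $\mathbf U$ have children $\mathbf A$ and $\mathbf B$. Since $s_j(\mathbf a,\mathbf b)=s_j(\mathbf a)\circ s_j(\mathbf b)$, Equation (3) gives

$$\sum_jf_j^{\tau,\mathbf A}(s_j(\mathbf a))+\sum_jf_j^{\tau,\mathbf B}(s_j(\mathbf b))=\begin{cases}\sum_jf_j(s_j(\mathbf a,\mathbf b))&\text{if }(\mathbf a,\mathbf b)\text{ satisfies }\tau,\\-\infty&\text{otherwise.}\end{cases}\tag{7}$$

By Lemma 4.2, each assignment satisfies a listed certificate. Maximizing (7) over $\mathbf a$, $\mathbf b$ and $\tau$ therefore yields

$$V(\mathbf U,f)=\max_\tau\Big[V(\mathbf A,f^{\tau,\mathbf A})+V(\mathbf B,f^{\tau,\mathbf B})\Big].\tag{8}$$

If the constraints are solvable, the induction hypothesis and (8) give $t\ge V(\mathbf U,f)$.

Conversely, suppose $t\ge V(\mathbf U,f)$. For each $\tau$, there are real numbers $t'\ge V(\mathbf A,f^{\tau,\mathbf A})$ and $t''\ge V(\mathbf B,f^{\tau,\mathbf B})$ with $t'+t''\le t$. This remains true when either value is $-\infty$. The recursive calls have disjoint auxiliary variables, so their solutions can be combined. At the root, the statement is that the system represents (1).

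*Size.* Put $K=2^{\kappa\log^2M}$. A node at depth $i$ is visited at most $K^i$ times. Each of the $\ell-1$ internal nodes has depth at most $h-1$ and adds at most $K$ constraints per visit. Each block is visited at most $K^h$ times. This proves the first bound. For (5), take $\ell=n$, $S_i\le D$ and $h\le2\log n$.

*Running time.* It remains to compute the lists, which do not depend on the payoffs. We compute them from the leaves upward. Consider a split $(\mathbf A,\mathbf B)$, and suppose the lists for all splits below it are known.

We can decide whether some assignment to $\mathbf A$ has prescribed summaries for a given set of terms. Give each of these terms payoff $0$ at its prescribed summary and $-\infty$ elsewhere, and give all other terms payoff $0$. By the equivalence above, no such assignment exists exactly when SplitLP$(\mathbf A,f,-1)$ is feasible. This is an LP within the size bound, so the test takes polynomial time. The same holds for $\mathbf B$.

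Every set $\mathcal Y$ met by Cover is defined by prescribing some cells. Deciding whether it realizes some further cells thus reduces to one test on $\mathbf A$ and one on $\mathbf B$, unless the prescriptions conflict outright.

Subsets of shattered sets are shattered. We can therefore compute $\sigma(\mathcal Y)$ by listing the shattered sets in order of size, trying all extensions by one switch. There are at most $M^{\kappa+1}$ candidates, each with at most $2^{\kappa+1}$ choices of cells. Cover makes at most $K$ calls, and each evaluates $\sigma$ at most $M$ times. All these numbers are polynomial in $K$ and $M$.

Finally, (3) only copies payoffs or replaces them by $0$ or $-\infty$, so all coefficients have polynomial length. □

### A.5 Proof of Theorem 5.2

For the upper bound, take the split LP of a balanced tree of width $\kappa^*$ and delete the constraints containing $\lambda$. By repeated use of (7), the leaf payoffs in a derivation of $\mathbf x$ sum to $F^{\mathbf w}(\mathbf x)$ or to $-\infty$. The deletion excludes the second case. Each state has a derivation, obtained by choosing at every split a certificate that it satisfies. The program is therefore faithful, and (5) bounds its size.

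For the lower bound, take a faithful program of size $S^*$. Let $\mathbf A$ be the set of state variables below a non-root node, let $\mathbf B$ be its complement, and put $k=\nu(\mathbf A,\mathbf B)$. Fix a derivation for each of the $2^k$ states $\mathbf x^I$ of Appendix A.1.

Suppose the derivations for $I\ne J$ use the same constraint at this node. Exchanging their parts below it gives derivations of

$$\mathbf y=(\mathbf x^I[\mathbf A],\mathbf x^J[\mathbf B])\qquad\text{and}\qquad\mathbf y'=(\mathbf x^J[\mathbf A],\mathbf x^I[\mathbf B]).$$

By faithfulness, we have the identity of affine functions

$$F^{\mathbf w}(\mathbf x^I)+F^{\mathbf w}(\mathbf x^J)=F^{\mathbf w}(\mathbf y)+F^{\mathbf w}(\mathbf y').$$

We may assume that some $i$ lies in $I\setminus J$. The coefficient of $w_i$ on the left is $1$. On the right it is $0$, because $\mathbf y$ contradicts context $i$ at $B_i$ and $\mathbf y'$ contradicts it at $A_i$. This contradiction shows that $S^*\ge2^k$.

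So $\nu\le\log S^*$ for every edge of the program's tree, and Lemma A.1 gives $\kappa^*\le\log S^*$. □

### A.6 Proof of Theorem 6.1

*Upper bounds.* List the rows one after another, followed by the columns. We show that $\nu\le3$ for every division of this list into a prefix and a suffix. At most one small group meets both sides, because each consists of consecutive entries.

Suppose three large groups each have a private machine on both sides. One side consists entirely of $Y$-machines or entirely of $Z$-machines. By symmetry, assume the former. Each of the three groups then has a $Y$-machine that the other two omit, so those two have the same first index. Hence all three have the same first index $i$, and their second indices are distinct.

Every $Z$-machine now lies in at least two of the groups, as does every $Y$-machine outside row $i$. The only private machine of $G_{ij}$ is therefore $Y_{ij}$, although it needs two. This contradiction proves that $\nu\le3$.

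Split the list recursively into halves. Each resulting split is a restriction of a division into a prefix and a suffix, so the tree has width at most $3$ by Lemma 3.3.

For the action that repairs $v$, the scopes are the sets $G$ and $G\setminus\{v\}$. Take a set of these rules counted by $\nu$, and discard the rule, if any, to which $v$ is private. The remaining rules come from distinct groups, since $G\setminus\{v\}\subseteq G$. Their private machines stay private when $v$ is restored. Thus the same tree has width at most $4$, and Corollary 4.4 applies to the $n$ actions.

*Item 1.* Given two machines, choose a row $i$ and a column $j$ containing neither, which is possible since $r\ge3$. Both machines lie in $G_{ij}$. Hence the cost network is complete.

*Item 2.* As in Lemma A.1, every branch decomposition has a cut with at least $n/3=2r^2/3$ machines on each side. Call a row or column a *line*, and call a line *whole* if all its machines are on one side.

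Each line forms a path in the incidence graph together with its small groups, and no edge joins two of these paths. If at least $r/6$ lines are not whole, we choose a crossing edge in each and obtain the required induced matching.

Otherwise, each side contains more than $(2r^2/3-r^2/6)/r=r/2$ whole lines. Let $R_1,R_2$ count the whole rows on the two sides, and let $C_1,C_2$ count the whole columns. Each of

$$R_1+C_1,\qquad R_2+C_2,\qquad R_1+R_2,\qquad C_1+C_2$$

exceeds $r/2$. If $R_1<r/4$ or $C_2<r/4$, it follows that both $R_2$ and $C_1$ exceed $r/4$. In all cases, there are $k=\lceil r/4\rceil$ whole rows on one side and $k$ whole columns on the other.

Each of the $k^2$ corresponding groups $G_{ij}$ is placed opposite its row or opposite its column. By symmetry, assume that at least half are opposite their rows. Some row $i$ then has at least $k/2\ge r/8$ such groups. Since $G_{ij}$ meets row $i$ only in $Y_{ij}$, the edges joining these groups to their machines $Y_{ij}$ form an induced matching across the cut.

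*Item 3.* For a $Y$-machine, choose a row $i$ that does not contain it. The machine lies in all of $G_{i1},\dots,G_{ir}$, and $Y_{ij}$ is private to $G_{ij}$ in this family. The case of a $Z$-machine is symmetric. □
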